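# Calibration Under Pair-Dependent Delays with Application to Ultrasound Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The times of flight recorded by an ultrasound ring are distances plus delays, and the delay can differ for every transmitter–receiver pair. We show that the sensor positions can be identified without prescribing the form of these delays. For almost every array of $n$ sensors, delays that depend on $k$ parameters through polynomials of bounded degree can falsify only $O(k+n)$ distances, even if they are chosen with knowledge of the array. Consequently, for any fixed beam width, the delays may consume a constant fraction of the measurements while almost all sensors remain determined. For generic delay matrices of rank $r$ and a small fraction of missing entries, we find the exact threshold: the solution is globally unique if the measurements outnumber the unknowns, and the positions are undetermined if they are fewer. In the plane, the only exceptional shapes are lines and circles. Thus a ring withstands such delays precisely because it is imperfect. For fixed rank and noisy data, a polynomial-time estimator locates all but any prescribed fraction of the sensors at the optimal rate, up to logarithmic factors.

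## I. Introduction

A tomographic image is only as accurate as the sensor positions used to compute it. Parhizkar, Karbasi, Oh and Vetterli [1] proposed to obtain these positions from the time-of-flight (ToF) measurements that a circular scanner records in water. Such data have three defects:

- nearby sensors cannot hear each other, and further entries are lost at random;
- the remaining entries are noisy;
- each entry contains an unknown delay.

The method of [1] treats the first two by completing the matrix of squared distances, which has rank at most four. Its authors point out that the delay can vary from pair to pair. They then take it to be constant, prove their error bound with the constant known, and estimate the constant heuristically.

We study the pair-dependent problem. Completely arbitrary delays can imitate any geometry, so the question is how much freedom they may have. Counting unknowns gives a necessary condition, but it is far from sufficient. On a perfect circle with a limited beam, a delay matrix of bounded rank can already hide the position of every sensor.

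We prove that this failure is confined to circles and lines. For almost every other array, the count is right up to a constant factor for *every* polynomial delay model of bounded degree (Theorem 1). For generic low-rank delays it is exactly right (Theorem 2). In the model of [1] with five percent of the entries missing, the delay matrix may have rank $0.77n$. At fixed rank, we also prove a statement for every planar array (Theorem 3) and one for noisy data (Theorem 4).

The proofs keep the square root that matrix completion removes. If a true distance $d$ and a false distance $d'$ differ by $\lambda=d-d'\neq0$, then

$$d=\frac{d^2-d'^2+\lambda^2}{2\lambda}.\tag{1}$$

The right-hand side is a rational function of coordinates and delay parameters. Each false distance therefore extracts a square root by rational operations, and a few parameters cannot do this for many pairs at once.

### A. Related work

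Error bounds for localization without delays appear in [1] and [2]. Roy et al. [3] give an iterative calibration method for ultrasound rings. Unknown emission times are removed by factorization in [4]. El Badawy et al. [5] allow an offset at each source and each receiver. They give a necessary count and a semidefinite relaxation, and their correctness statement assumes uniqueness. Boutin and Kemper [6] settle uniqueness for one receiver and known transmitters.

The closest results concern rigidity. Cros et al. [7] characterize generic local rigidity with one unknown clock per sensor. Schulze, Serocold and Theran [8] do so when the pairs are divided into classes, each with its own offset. These characterizations are exact for particular linear models, but they exclude only nearby solutions. Our results exclude distant solutions as well, and they cover nonlinear models with up to order $n^2$ parameters.

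Several ingredients come from other areas. The independence of generic distances as square roots is known [7, Lemma 3], [9, Theorem 2.11]. Comparing a number of Galois conjugates with a Bézout bound is the method of Heintz and Sieveking [10], and Lokam [11] used independent square roots to prove matrix rigidity. Identity (1) makes this method applicable although the competing array has square roots of its own. Lines and circles are exceptional for a related reason in the work of Solymosi and de Zeeuw on rational distances [12]. We also use Villányi's rigidity theorem [13], expander pruning [14], and spectral denoising of analytic kernels as in [15].

Sections II and III describe the model. Sections IV and V collect the algebraic and geometric tools. Section VI states the results, Section VII proves them, and Section VIII examines their sharpness. The remaining proofs are in the Appendix.

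## II. Time of Flight with Pair-Dependent Delays

The sensors are at $X=(x_1,\dots,x_n)$, where $x_i\in\mathbb R^\eta$ and $\eta\ge2$. A ring has $\eta=2$. We take the sound speed to be one and write $D(X)=[d_{ij}]$ for the matrix of *unsquared* distances. Let $E$ be the set of observed ordered pairs, which excludes the diagonal, and let $\mathcal P_E$ set all other entries to zero. We observe

$$N^E=\mathcal P_E\big(D(X)+L+Z\big),$$

where $L$ is the delay matrix and $Z$ is noise.

A constant delay has rank one, and separate transmit and receive delays give rank two. A threshold detector reacts to the combined response of two transducers, which suggests interaction terms $L_{ij}=\sum_{l\le r}u_{il}v_{jl}$. On a perfect circle, these make calibration impossible.

**Lemma 1.** *Divide a circle into $M$ arcs. If the sensors lie on the circle and no observed pair lies within one arc, then $D(X)$ agrees on $E$ with a matrix of rank at most $2M$.*

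The proof is in Appendix A. It follows that we may change the radius, move every sensor within its arc, and absorb the entire change in a delay matrix of rank at most $4M$. For a fixed beam width, $M$ does not depend on $n$.

## III. Problem Setting

A *delay model* with $k$ parameters and degree $\Delta\ge1$ is a map $\Phi:\mathbb R^k\to\mathbb R^{n\times n}$ whose entries are polynomials of degree at most $\Delta$ with rational coefficients. Matrices of rank at most $r$ form a model with $k=2nr$ and $\Delta=2$. The difference of two models is again a model, and their numbers of parameters add.

When $Z=0$, we call $(X',L')$ an *explanation* if $\mathcal P_E(D(X')+L')=N^E$. Here $X'$ is any array in $\mathbb R^\eta$, and we denote its distances by $d'_{ij}$. Let $G_E$ be the simple graph of pairs observed in at least one direction. We measure the error of an explanation in two ways:

- $F$ is the set of edges of $G_E$ with $d'_{ij}\ne d_{ij}$;
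- $\operatorname{mis}(X,X')$ is the least number of sensors whose removal makes $X$ and $X'$ congruent.

Rigid motions include reflections. An array is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A law $\mu$ on $\mathbb R^\eta$ is *admissible* if it has a density, or if $\eta=2$ and every line and circle has mass zero.

To describe a limited beam we use the *sector model*. The sensors are independent samples from a law with a density on the unit ball. Its support is divided into a fixed number (at least two) of sectors, each of mass at least $\pi_0>0$. Certain pairs of sectors *face* each other. Facing sectors are at positive distance, and the facing relation is a connected graph. Each ordered pair of sensors in facing sectors is observed independently with probability $p$. All other pairs may be missing.

After scaling, this includes the model of [1]. There the sensors are uniform on an annulus of central radius $r_0$ and width $a>0$, and pairs closer than $\delta_n$ are missing. Take $M$ equal sectors with $M$ odd, and let each face the two opposite ones. Facing sensors are at distance at least $(2r_0-a)\cos(3\pi/2M)$. We can therefore let $\delta_n$ be as large as any constant below $2r_0-a$, whereas [1] takes $\delta_n\asymp\sqrt{\log n/n}$.

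## IV. Distances as Square Roots

We use Bézout's inequality in the following form [16, Proposition 2.3]: *a subset of $\mathbb C^k$ defined by any family of polynomials of degree at most $\Delta$ has at most $\Delta^k$ irreducible components.*

For complex vectors put $q(x)=x^Tx$. A *complex circle* is a set $\{x\in\mathbb C^2:\alpha q(x)+\beta^Tx+\gamma=0\}$ with $(\alpha,\beta,\gamma)\neq0$. Lines are included. Taking real and imaginary parts shows that the real points of a complex circle lie on a real line or circle.

**Lemma 2.** *Let $\mathcal X,\mathcal Y$ be irreducible complex affine varieties with regular maps $x,y$ to $\mathbb C^2$. Suppose neither image lies in a complex circle. Then $q(x-y)$ vanishes to order exactly one along some irreducible hypersurface of $\mathcal X\times\mathcal Y$ whose projections to both factors are dense. In particular, it is not the square of a rational function.*

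**Lemma 3.** *Let the sensors be independent with an admissible law. Almost surely, for every choice of signs $\xi_e$ indexed by the unordered pairs $e$, some field automorphism of $\mathbb C$ fixes all coordinates of $X$ and sends each $d_e$ to $\xi_ed_e$. The same holds for every generic array.*

These are proved in Appendices B and C. They limit the number of distances that a rational formula can produce.

**Lemma 4.** *Let $X$ have distinct points and satisfy the conclusion of Lemma 3. For each pair $e$ in a set $F$, let $P_e,Q_e$ be polynomials in $k$ variables, of degree at most $\Delta$, with coefficients in $\mathbb Q(X)$. Suppose some $\theta\in\mathbb C^k$ satisfies $Q_e(\theta)\ne0$ and $d_e=P_e(\theta)/Q_e(\theta)$ for all $e\in F$. Then $2^{|F|}\le(2\Delta)^k$.*

*Proof.* Let $\mathcal V\subset\mathbb C^k$ be defined by

$$(P_e-d_eQ_e)(P_e+d_eQ_e)=0,\qquad e\in F.$$

Applying the automorphisms of Lemma 3 to $\theta$ gives, for each $\xi\in\{\pm1\}^F$, a point of $\mathcal V$ at which $P_e=\xi_ed_eQ_e\ne0$ for all $e\in F$. On an irreducible component of $\mathcal V$, one of the two factors vanishes identically for each $e$. Hence these $2^{|F|}$ points lie on different components, and Bézout's inequality gives the claim. ∎

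## V. Position Reconstruction

To pass from distances to positions, put $\kappa=\eta(\eta+1)$ and $f=\eta n-\binom{\eta+1}2$.

**Lemma 5** ([13, Theorems 1.1 and 1.2], [17]). *Let $X$ be generic and let $G$ be a $\kappa$-connected graph on its points. Every array with the same edge lengths is congruent to $X$. The differential of the edge lengths at $X$ has rank $f$, and its kernel consists of the infinitesimal rigid motions.*

This implies a stable version. Suppose bounded arrays $X^\nu$ have edge lengths within $O(\tau_\nu)$ of those of $X$, where $\tau_\nu\to0$. Then

$$X^\nu-X=O(\tau_\nu)\quad\text{after suitable rigid motions.}\tag{2}$$

Indeed, every limit point is congruent to $X$. After least-squares alignment, $X^\nu-X$ therefore tends to zero and is orthogonal to the kernel of the differential. Taylor's formula gives (2).

A graph on $n$ vertices has *expansion* at least $h$ if at least $h|W|$ edges leave every vertex set $W$ with $|W|\le n/2$. The next two lemmas are proved in Appendices D and E.

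**Lemma 6.** *Let $G$ have $n$ vertices and expansion at least $h\ge4\kappa$. Delete a set $F$ of fewer than $hn/12$ edges. After deleting at most $4|F|/h$ suitable vertices, the remaining graph is $\kappa$-connected.*

**Lemma 7.** *In the sector model, put $c_0=\pi_0^2/8$.*

1. *If a set of $m$ sensors has at least $\pi_0m/2$ members in each sector, its facing pairs form a graph of expansion at least $c_0m$.*
2. *If $np\ge C\log n$ for a suitable constant $C$, then $G_E$ has expansion at least $c_0np/2$ with probability $1-O(n^{-3})$.*

## VI. Main Results

Table I lists the notation.

**Table I. Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n,\eta$ | number of sensors, dimension | $L,r$ | delay matrix, its rank |
| $E,p$ | observed pairs, sampling rate | $k,\Delta$ | size and degree of a model |
| $F$ | falsified pairs | $h$ | expansion of $G_E$ |
| $f$ | $\eta n-\binom{\eta+1}{2}$ | $\kappa$ | $\eta(\eta+1)$ |

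**Theorem 1.** *Let the sensors be independent with an admissible law. With probability one, the following holds simultaneously for all $E$, all $L$, and all delay models $\Phi$. If an explanation $(X',L')$ has $L'-L$ in the image of $\Phi$, then*

$$|F|\le(k+\eta n)\log_2(4\Delta).\tag{3}$$

*Conversely, if a planar law is not admissible, then with probability tending to one this statement fails for the model of rank-two matrices.*

The missing entries, the model and the delays may all be chosen after seeing the array. Moreover, $L$ and $L'$ need not come from the same model. If the true delays have a short polynomial description, every explanation with a short description gets almost all distances right.

**Corollary 1.** *If the law has a density and $G_E$ has expansion at least $h\ge4\kappa$, then in Theorem 1*

$$\operatorname{mis}(X,X')\le\frac{12}{h}(k+\eta n)\log_2(4\Delta).\tag{4}$$

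*In the sector model with $np\ge C\log n$, the following holds with probability $1-O(n^{-3})$. For all $r\geq 1$ and all $L$ of rank at most $r$, every explanation with $\operatorname{rank}L'\le r$ satisfies $\operatorname{mis}(X,X')\le Cr/p$.*

Thus all but $\epsilon n$ sensors are determined up to rank $\epsilon np/C$, or up to order $\epsilon n^2p$ parameters in any model of bounded degree. Section VIII shows that the loss of order $r/p$ sensors is unavoidable for worst-case delays. For generic delays, we recover every sensor up to the exact counting threshold.

**Theorem 2.** *Let $s=n^2-|E|$, and suppose each row and column has at most $w$ missing entries. Assume*

$$s\ge(4w+c_\eta)^2,\qquad c_\eta=166\,\eta(\eta+2).\tag{5}$$

*Let $L=UV^T$ with $U,V\in\mathbb R^{n\times r}$ and $r\le n$. For Lebesgue-almost every $(X,U,V)$:*

1. *If $|E|>f+r(2n-r)$, every explanation with $\operatorname{rank}L'\le r$ has $L'=L$ and $X'$ congruent to $X$.*
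2. *If $|E|<f+r(2n-r)$, a continuum of pairwise noncongruent arrays occur in such explanations.*

There are finitely many sets $E$, so $E$ may depend on $X$. In the model of [1] with fixed $p<1$, we have $w\sim(1-p)n$ and $s\sim(1-p)n^2$. Condition (5) then holds for large $n$ when $p>15/16$, and the critical rank is $(1-\sqrt{1-p}+o(1))n$. If only the diagonal is missing, the critical rank in the plane is $n-\sqrt{3n-3}$ for large $n$.

At fixed rank, no randomness is needed.

**Theorem 3.** *Let $X$ be any planar array with at most $\ell$ sensors on each line or circle, and let $I\times J\subseteq E$. If an explanation has $\operatorname{rank}(L'-L)\le\rho$, then $d'_{ij}=d_{ij}$ on $I\times J$ outside at most $\ell\,4^{\rho+4}$ rows and as many columns.*

Finally we allow noise. Assume that $p$ and the sector of each sensor are known. Given $(X,L)$, assume that the sampling indicators and the entries of $Z$ are independent, and that each $Z_{ij}$ is centered and sub-Gaussian with parameter $\sigma$.

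> **Algorithm 1: Calibration with delays of rank $r$.**
>
> 1. For each ordered pair of facing sectors, replace the corresponding block of $N^E/p$ by its best approximation of rank $\hat r=r+\lceil C\log^\eta n\rceil$. Call the result $\widehat T$.
> 2. Draw a uniformly random list $I$ of $m-1$ distinct sensors. Its first $\eta+1$ members are the *anchors*.
> 3. For each $i\notin I$, put $J=I\cup\{i\}$. Minimize, to accuracy $1/n$,
> $$\max_{j,l\in J\text{ facing}}\big|\widehat T_{jl}-\|x'_j-x'_l\|-L'_{jl}\big|$$
> over points $x'_j$ in the unit ball and $m\times m$ matrices $L'$ of rank at most $r$. The solver treats $J$ as an unordered set.
> 4. Let $\hat x_i$ be the coordinates of $x'_i$ in the frame whose origin is the first fitted anchor and whose axes come from the other fitted anchors by Gram–Schmidt. Set $\hat x_i=0$ if that frame is undefined or $i\in I$.

For constant $m$, Step 3 is a semialgebraic problem of fixed size and can be solved by bisection and quantifier elimination [18]. The algorithm therefore runs in time polynomial in $n$.

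**Theorem 4.** *Fix a sector model and $r,\beta,\sigma,\epsilon>0$. There are constants $m,C$ with the following property. Let $L$ have rank at most $r$ and entries bounded by $\beta$; it may depend on $X$. If $n\ge C$ and $np\ge\log n$, then with probability at least $1-\epsilon$ there is a rigid motion $g$ such that*

$$\|\hat x_i-g(x_i)\|\le C\sqrt{\frac{\log^{\eta+1}n}{np}}$$

*for all but $\epsilon n$ sensors.*

In the ring model, a sensor takes part in $O(np)$ measurements, each a 1-Lipschitz function of its position. Under Gaussian noise, a displacement of order $\sigma/\sqrt{np}$ therefore has bounded Kullback–Leibler divergence, even if everything else is known. So for fixed $\sigma$ the rate is optimal up to the logarithm.

## VII. Proofs of the Main Results

### A. Proof of Theorem 1 and Corollary 1

Assume the conclusion of Lemma 3, and write $L'-L=\Phi(\theta)$. For each edge of $F$, choose an orientation $(i,j)\in E$. Then $\Phi_{ij}(\theta)=d_{ij}-d'_{ij}\neq0$, and (1) gives

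$$d_{ij}=\frac{d_{ij}^2-q(x'_i-x'_j)+\Phi_{ij}(\theta)^2}{2\Phi_{ij}(\theta)}.$$

Numerator and denominator have degree at most $2\Delta$ in the $k+\eta n$ variables $(\theta,X')$. Their coefficients lie in $\mathbb Q(X)$, because $d_{ij}^2$ does. Lemma 4 gives (3).

For the converse, first suppose the law has an atom. Divide the sensors at the atom into halves $I,J$, and move those in $I$ by a common unit vector. Otherwise some line or circle contains two disjoint arcs of positive mass. Let $I,J$ be the sensors on these arcs, and take $X'=2X$. In both cases $D(X)-D(X')$ has rank at most two on $I\times J$ (Appendix A) and no zero entry there. With $E=I\times J$, the size of $F$ is of order $n^2$ with high probability, whereas (3) would give $18n$.

For the corollary, $X$ is almost surely generic. If $12|F|<hn$, Lemmas 5 and 6 give $\operatorname{mis}(X,X')\le4|F|/h$. Otherwise $\operatorname{mis}(X,X')\le n\le12|F|/h$. This proves (4). The last assertion follows from Lemma 7, with $k=4nr$ and $\Delta=2$. ∎

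### B. Proof of Theorem 2

All dimensions below are those of real semialgebraic sets. Put $t=n-r$. Matrices of rank at most $r$ have dimension $n^2-t^2$, and the hypothesis of part 1 is $t^2>s+f$.

Since $s\le nw$, condition (5) implies $w<n/16$ and $n\ge16c_\eta$. Hence $G_E$ has expansion at least $n/2-w\ge7n/16\geq 4\kappa$. It is $\kappa$-connected by Lemma 6 with $F=\emptyset$. Fix a generic $X$.

*Step 1: possible differences of delays.* For $\rho\ge1$, let $\mathcal A_\rho$ be the set of rank-$\rho$ matrices $A$ such that $\mathcal P_EA=\mathcal P_E(D(X)-D(X'))$ for some $X'$. Distance matrices have dimension $f$, so

$$\dim\mathcal A_\rho\le s+f<t^2.\tag{6}$$

Theorem 1 gives a better bound for small $\rho$. By (4), which holds for every generic array,

$$\operatorname{mis}(X,X')\le\tfrac{16}{7}\cdot36(2\rho+\eta)\le83(\eta+2)\rho .$$

Thus $\mathcal P_EA$ ranges over a set of dimension at most $c_\eta\rho/2$. A rank-$\rho$ matrix is determined by $\rho$ rows and $\rho$ columns that meet in a nonsingular minor. These contain at most $2\rho w$ missing entries. By (5),

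$$\dim\mathcal A_\rho\le\rho(2w+c_\eta/2)\le\rho\sqrt s/2<\rho t/2.\tag{7}$$

*Step 2: delays compatible with one difference.* Fix $A$ of rank $\rho$. Let $\mathcal B_A$ be the set of $L$ for which both $L$ and $L+A$ have rank at most $r$. For such an $L$, choose $t$-dimensional subspaces $K\subseteq\ker L$ and $K'\subseteq\ker(L+A)$. Their intersection lies in $\ker A$. Call its dimension $j$.

The intersection has $j(n-\rho-j)$ degrees of freedom. Given it, each of $K,K'$ has $(t-j)(n-t)$. The matrix $L$ is then prescribed on $K+K'$, which leaves $n(n-2t+j)$. The total is $n^2-2t^2+j(2t-\rho-j)$. Maximizing over $j\ge0$ gives

$$\dim\mathcal B_A\le n^2-2t^2+\big(\max\{t-\rho/2,0\}\big)^2.\tag{8}$$

*Step 3: uniqueness.* If $\rho\ge2t$, then (6) and (8) show that $\bigcup_{A\in\mathcal A_\rho}\mathcal B_A$ has dimension less than $n^2-t^2$. If $\rho<2t$, then (7) and (8) show that its dimension is less than

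$$n^2-t^2-\rho(2t-\rho)/4<n^2-t^2.$$

Hence some polynomial vanishes on all these unions but not on all matrices of rank at most $r$. For almost every $(U,V)$, the matrix $UV^T$ therefore avoids them. Every explanation then has $L'-L=0$, and Lemma 5 gives part 1.

*Step 4: nonuniqueness.* Now suppose $t^2<s+f$. Let $t_1\ge t$ be the largest integer with $t_1^2<s+f$, and put $r_1=n-t_1\le r$. Since $s+f<n^2/16+\eta n\le n^2/4$, we have $2t_1+1\le n+1<f$. Maximality of $t_1$ gives $t_1^2>s$.

Repeat Steps 1–3 at rank $r_1$, allowing only $X'=X$. The bounds (6) and (7) hold with $t_1$ in place of $t$, because the term $f$ is absent. So $\mathcal P_E$ is injective on matrices of rank at most $r_1$, outside a set of smaller dimension. Consequently, the differential of $\mathcal P_E(UV^T)$ with respect to the first $r_1$ columns of $U$ and $V$ has rank $n^2-t_1^2$ almost everywhere.

The differential of $\mathcal P_ED(X)$ has rank $f$ by Lemma 5. As $f+n^2-t_1^2>|E|$, the two images share a nonzero vector. The differential of

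$$(X,U,V)\mapsto\mathcal P_E\big(D(X)+UV^T\big)$$

thus has a kernel vector along which some distance has nonzero derivative. The map is analytic where the sensors are distinct, so its rank is locally constant almost everywhere. By the constant rank theorem, that vector is tangent to a curve of explanations. This proves part 2. ∎

### C. Proof of Theorem 3

Write $(L'-L)_{ij}=u_i^Tv_j$ with $u_i,v_j\in\mathbb R^\rho$. For $P=(x,x',u)$ and $Q=(y,y',v)$ in $\mathbb C^{\rho+4}$, put $\lambda=u^Tv$ and

$$\Psi(P,Q)=\big(q(x-y)-q(x'-y')+\lambda^2\big)^2-4\lambda^2q(x-y).$$

This polynomial has degree at most four in each of $P$ and $Q$. It vanishes at $P_i=(x_i,x'_i,u_i)$, $Q_j=(x_j,x'_j,v_j)$ for all $(i,j)\in I\times J$. Define

$$\mathcal Y=\{Q:\Psi(P_i,Q)=0\ \ \forall i\in I\},\qquad \mathcal X=\{P:\Psi(P,Q)=0\ \ \forall Q\in\mathcal Y\}.$$

These sets contain all the $Q_j$ and all the $P_i$, respectively. Each has at most $4^{\rho+4}$ irreducible components.

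Assign every index to a component containing its point. Discard the indices assigned to components that receive at most $\ell$ of them. This discards at most $\ell4^{\rho+4}$ rows and as many columns.

Let $\mathcal X_0,\mathcal Y_0$ be components that remain. Their images under $x$ and $y$ each contain more than $\ell$ sensors, so neither lies in a complex circle. If $\lambda$ were not identically zero on $\mathcal X_0\times\mathcal Y_0$, the identity $\Psi=0$ would make $q(x-y)$ the square of a rational function. Lemma 2 forbids this. Hence $d_{ij}-d'_{ij}=u_i^Tv_j=0$ for all remaining indices. ∎

### D. Proof of Theorem 4

We first prove a Lipschitz version of Corollary 1. The difficulty is that different distances can be wrong on very different scales.

**Lemma 8.** *Given $r,c_0>0$ and $\gamma\in(0,1)$, the following holds for all large $m$. Let $X$ be a generic array of $m$ points, and let $G$ be a graph on them of expansion at least $c_0m$. There is a finite $\Lambda=\Lambda(X,G)$ with this property. If $X'$ lies in the unit ball, $\operatorname{rank}A\le2r$, $\tau>0$, and*

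$$|d_{ij}-d'_{ij}-A_{ij}|\le\tau\quad\text{for both orientations of every edge,}$$

*then a rigid motion brings all but $\gamma m$ of the $x'_i$ within $\Lambda\tau$ of $x_i$.*

*Proof.* Suppose $(X^\nu,A^\nu,\tau_\nu)$ is a counterexample for $\Lambda=\nu$, for every $\nu$. The arrays are bounded, so $\tau_\nu\to0$. Pass to a subsequence along which $X^\nu\to\bar X$ and each ratio $|d_e-d^\nu_e|/\tau_\nu$ either stays bounded or tends to infinity. Let $F$ be the set of edges of the second kind.

If $|F|\le\gamma c_0m^2/12$, then Lemma 6 and (2) place all but $\gamma m$ points within $O(\tau_\nu)$. This is a contradiction.

So $F$ has density bounded below. By the Kővári–Sós–Turán theorem [19], it contains a complete bipartite graph whose two sides grow without bound with $m$. On this block,

$$A^\nu_{ij}/(d_{ij}-d^\nu_{ij})\to1.$$

In particular, the entries of $A^\nu$ there are eventually nonzero.

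For rows $i<i'$ and columns $j<j'$, consider the cross-ratio $A^\nu_{ij}A^\nu_{i'j'}/(A^\nu_{ij'}A^\nu_{i'j})$. Along a further subsequence, each cross-ratio tends to zero, tends to infinity in modulus, or has a finite nonzero limit. Put $b=8(2r+3\eta+4)$. For large $m$, the product Ramsey theorem [20] gives a $b\times b$ sub-block on which all cross-ratios are of the same one of these three kinds.

Suppose they tend to infinity. In a minor of order $2r+1$, undoing an inversion of a permutation multiplies its term, up to sign, by a cross-ratio. The diagonal term then dominates all others, contradicting $\operatorname{rank}A^\nu\le2r$. If they tend to zero, the antidiagonal term dominates instead. Hence all limits are finite and nonzero.

Number the rows and columns of the sub-block from $1$. The matrix $S^\nu=[d_{ij}^2-(d_{ij}^\nu)^2]$ has rank at most $2\eta+4$. Multiply entry $(i,j)$ of both $A^\nu$ and $S^\nu$ by $A^\nu_{11}/(A^\nu_{i1}A^\nu_{1j})$. This only scales rows and columns, so ranks are preserved. The first matrix converges to a matrix $\bar A$ with no zero entry. The second converges to $\bar S$, where $\bar S_{ij}=(d_{ij}+\bar d_{ij})\bar A_{ij}\neq0$. As in (1),

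$$d_{ij}=\frac{\bar S_{ij}^2+\bar A_{ij}^2\big(d_{ij}^2-\bar d_{ij}^{\,2}\big)}{2\bar S_{ij}\bar A_{ij}}.$$

The limits have ranks at most $2r$ and $2\eta+4$. Their low-rank factors and the $2b$ relevant points of $\bar X$ comprise $k=2b(2r+3\eta+4)$ variables, in which numerator and denominator have degree at most six. Lemma 4 gives $b^2\le k\log_212<4k=b^2$, a contradiction. ∎

*Denoising.* Put $T=D(X)+L$. On a facing block, the squared distances lie in a fixed compact subinterval of $(0,\infty)$. There a Taylor polynomial of degree $O(\log n)$ approximates the square root within $1/n$. Substituting $\|x_i-x_j\|^2$ gives a polynomial of degree $O(\log n)$ in $x_i$, hence a matrix of rank $O(\log^\eta n)$. So the block of $T$ is within Frobenius distance one of a matrix $T_0$ of rank at most $\hat r$.

Let $Y$ be the block of $N^E/p$. Given $(X,L)$, the entries of $p(Y-T)$ are independent and centered, with $l$-th absolute moments at most $p\,l!\,C^l$. The subexponential matrix Bernstein inequality [21, Theorem 6.2] gives

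$$\mathbb P\big(p\|Y-T\|_2>u\big)\le2n\exp\Big(-\frac{u^2}{C(np+u)}\Big).$$

Thus $\|Y-T\|_2\le C\sqrt{n\log n/p}$ with probability $1-O(1/n)$. The matrix $\widehat T-T_0$ has rank at most $2\hat r$ and spectral norm at most $2\|Y-T_0\|_2$. Summing over the blocks,

$$\sum_{i,j\text{ facing}}(\widehat T_{ij}-T_{ij})^2\le n^2\tau_n^2,\qquad \tau_n=C\sqrt{\frac{\log^{\eta+1}n}{np}}\ \ge\ \frac1n.\tag{9}$$

*Localization.* We may assume $\epsilon<1$. Put $\gamma=\epsilon^2/(2\eta+12)$, and choose $i$ uniformly outside $I$. Then $J$ is a uniform $m$-subset of the sensors, and its positions are independent samples from the sensor law. Choose constants $m,\Lambda_0,C_1,v_0$, in that order, so that for large $n$ each of the following events has probability at most $\gamma$:

- Some sector has fewer than $\pi_0m/2$ members of $J$. We also take $m$ large enough for Lemma 8.
- The first event does not occur, but the constant of Lemma 8 for the facing graph on $J$ exceeds $\Lambda_0$. That constant is almost surely finite by Lemmas 7 and 8, and its law does not depend on $n$.
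- Some facing pair in $J$ has $|\widehat T_{jl}-T_{jl}|>C_1\tau_n$. Here we use (9) and Markov's inequality.
- The true anchors span a simplex of volume less than $v_0$.

Outside these events, the true positions and delays achieve value at most $C_1\tau_n$ in Step 3. Lemma 8 then applies to the output, with $A=L'-L|_{J\times J}$ and $\tau=(2C_1+1)\tau_n$. Its exceptional set can be chosen without reference to the order of $J$. That set therefore contains $i$ or an anchor with probability at most $(\eta+2)\gamma$.

Let $g$ map points to their coordinates in the frame of the true anchors. It does not depend on $i$. Gram–Schmidt coordinates are invariant under rigid motions and uniformly Lipschitz near bounded simplices of volume at least $v_0$. Hence $\|\hat x_i-g(x_i)\|\le C\tau_n$, except with probability $(\eta+6)\gamma$. If $\tau_n$ is too large for the Lipschitz bound to apply, the same inequality holds because both points are bounded.

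By Markov's inequality, the fraction of indices $i\notin I$ that fail exceeds $\epsilon/2$ with probability at most $\epsilon$. Finally, $|I|\le\epsilon n/2$ for large $n$. ∎

## VIII. Sharpness of the Bounds

For linear models, (3) reads $|F|\le2k+2\eta n$. The coefficient $2$ of $k$ is optimal. Let $n$ be even, observe all pairs, and let $X'$ exchange the sensors according to an involution $\pi$ without fixed points. Then $D(X)-D(X')$ is symmetric, has zero diagonal, and changes sign under $\pi$. Such matrices form a linear model with $k=n(n-2)/4$. For generic $X$, exactly $2k$ distances change.

The order $r/p$ in Corollary 1 is also optimal. Take the ring model with $L=0$ and an even $r$ satisfying $C\log n\le r\le np$. Let $B$ consist of the first $\lfloor r/4p\rfloor$ sensors, and move them to generic new positions. By Chernoff's bound, with high probability each column has at most $r/2$ observed entries in the rows $B$.

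A Vandermonde matrix with $r/2$ columns can interpolate any $r/2$ entries. Hence a matrix of rank at most $r/2$, supported on the rows $B$, absorbs all observed changes in those rows. A second such matrix absorbs the remaining changes in the columns $B$. Their sum gives an explanation of rank at most $r$ with $\operatorname{mis}(X,X')=|B|$.

## IX. Conclusion and Future Work

Time-of-flight calibration tolerates pair-dependent delays of any bounded-degree polynomial form, with a number of parameters proportional to the number of measurements. For generic low-rank delays, the limit is the exact count of unknowns. A perfect circle fails at bounded rank, while an annulus of any positive width tolerates rank proportional to $n$.

These results have limits. Theorem 2 requires (5) and does not treat equality in the count. Theorems 1–3 concern exact data. The constants in Theorem 4 are not explicit, so Algorithm 1 establishes tractability rather than practical speed. Some loss of stability at large rank is unavoidable: by the approximation in Section VII-D, a rank-$r$ matrix can match all facing distances within $O(e^{-cr^{1/\eta}})$. It remains open whether randomly drawn delays of growing rank can be removed both efficiently and stably.

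## Appendix

### A. Proof of Lemma 1

Fix one arc, and measure the angles $\alpha_i\in[0,2\pi]$ from its starting point. If $i$ is in the arc and $j$ is outside it, then $\alpha_j\ge\alpha_i$. On a circle of radius $r_0$,

$$d_{ij}=2r_0\Big(\sin\frac{\alpha_j}2\cos\frac{\alpha_i}2-\cos\frac{\alpha_j}2\sin\frac{\alpha_i}2\Big).$$

The rows of this arc therefore have a completion of rank at most two. Stacking the $M$ completions proves the lemma. Between disjoint segments of a line, the distance is a difference of coordinates, which also has rank at most two. ∎

### B. Proof of Lemma 2

Put $x_\pm=x^{(1)}\pm\mathrm ix^{(2)}$, and define $y_\pm$ likewise. Then

$$q(x-y)=(x_+-y_+)(x_--y_-).$$

By hypothesis, none of these four functions is constant. Replace $\mathcal X,\mathcal Y$ by smooth dense open subsets on which their differentials never vanish. Each function still takes all but finitely many complex values.

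Thus $\Gamma_\pm=\{x_\pm=y_\pm\}$ are nonempty smooth hypersurfaces, along which the respective factors vanish simply. Their projections to $\mathcal X$ and $\mathcal Y$ are submersions, so every component has dense projections. If $\Gamma_+\ne\Gamma_-$, a component of one that is not contained in the other has the required properties.

Suppose $\Gamma_+=\Gamma_-$. For a general $z\in\mathbb C$, choose $Q\in\mathcal Y$ with $y_+(Q)=z$. Then $x_+=z$ forces $x_-=y_-(Q)$. So the closure of the image of $(x_+,x_-)$ is an irreducible curve that meets a general line $x_+=z$ in one point. Its irreducible equation has degree one in $x_-$, and by symmetry degree one in $x_+$. Since $x_+x_-=q(x)$, the curve is a complex circle, a contradiction. ∎

### C. Proof of Lemma 3

It suffices to show that no nonempty product of distinct $d_e^2$ is a square in $\mathbb Q(X)$. Kummer theory then gives every sign change as an automorphism of the field generated over $\mathbb Q(X)$ by the $d_e$. An automorphism of a countable subfield of $\mathbb C$ extends to $\mathbb C$.

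For generic $X$, the $d_e^2$ are pairwise nonproportional irreducible polynomials over $\mathbb Q$ in independent variables. This proves the claim for generic arrays, and hence for laws with a density.

Now let $\mu$ be any admissible planar law. It has no atoms, and distinct irreducible curves meet in finitely many points. So only countably many irreducible complex curves have positive mass, and none of them lies in a complex circle. Choose a countable algebraically closed field $\mathbb K\subset\mathbb C$ over which they are all defined.

Let $\mathbb K_i$ be the algebraic closure of $\mathbb K(x_1,\dots,x_{i-1})$. Almost surely, $x_i$ avoids the countably many points and irreducible curves of mass zero defined over $\mathbb K_i$. Hence $x_i$ is a generic point over $\mathbb K_i$ of a variety $C_i$, which is either $\mathbb C^2$ or a curve of positive mass. Adding transcendence degrees shows that $X$ is a generic point of $\prod_iC_i$ over $\mathbb K$. Thus $\mathbb Q(X)$ embeds in the function field of this product.

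For $e=\{i,j\}$, take the hypersurface of $C_i\times C_j$ given by Lemma 2, times the remaining factors. Along it, $d_e^2$ has order one. Any other pair $e'$ contains at most one of $i,j$, so the hypersurface projects densely onto the two factors indexed by $e'$. Hence $d_{e'}^2$ has order zero along it. A product containing $d_e^2$ therefore has odd order and is not a square. ∎

### D. Proof of Lemma 6

Start with $B=\emptyset$, and let $R$ denote the complement of $B$. Suppose a nonempty $W\subset R$ with $|W|\le|R|/2$ sends at most $\kappa|W|$ edges of $G-F$ to $R\setminus W$. Move $W$ into $B$, and repeat as long as possible. At every stage, at most $\kappa|B|$ edges of $G-F$ leave $B$.

If $|B|\le n/3$ before a move, then $|B|\le2n/3$ after it. Expansion gives

$$h|B|/2\le h\min\{|B|,n-|B|\}\le\kappa|B|+|F|.$$

Hence $|B|\le4|F|/h<n/3$, and this bound persists by induction.

At the end, $|R|>2n/3>\kappa$, because $n>h\ge4\kappa$. If fewer than $\kappa$ vertices disconnected the graph that $G-F$ induces on $R$, the smallest resulting component would permit another move. So this graph is $\kappa$-connected. ∎

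### E. Proof of Lemma 7

Fix a set $W$ of at most $m/2$ sensors. Let $\phi_{kl}$ be the probability that independent uniform sensors from sectors $k$ and $l$ lie on different sides of the cut. Let $\phi$ be the sum of $\phi_{kl}$ over unordered pairs of facing sectors.

Any two sectors, equal or not, are joined by a walk of positive length that uses each facing pair at most twice. Drawing an independent sensor at every step of this walk gives $\phi_{kl}\le2\phi$. Averaging over $k,l$ gives $2|W|(m-|W|)/m^2\le2\phi$. The cut therefore has at least

$$(\pi_0m/2)^2\phi\ge c_0m|W|$$

edges, which proves the first part.

For $m=n$, the hypothesis of the first part fails with exponentially small probability. When it holds, Chernoff's inequality shows that the sampled cut has fewer than $c_0np|W|/2$ edges with probability at most $e^{-c_0np|W|/8}$. There are at most $n^j$ sets of size $j$, and a union bound proves the second part. ∎
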